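# On the Pathwise Distance Between Fixed Gain Recursive Estimators and Their Gaussian Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely a recursive estimator with fixed gain $\lambda$ can be made to follow its Gaussian limiting process over an infinite horizon. The estimator may be nonlinear and vector valued, and the true parameter may drift at rate $O(\lambda^{3/2})$. We assume local stability, the usual pathwise error bound $O(\lambda^{1/2})$, and a nonsingular asymptotic noise covariance. The data are functions of an i.i.d. sequence and are L-mixing faster than any power. On the scale $\lambda\sqrt{\log(1/\lambda)}$, the least almost sure average loss over all couplings is asymptotically given by a control problem with Bellman equation $v_t=\frac12K(v_{xx})$. Here $K$ is an explicit function built from the second and third cumulants. The result holds for a class of even losses containing all norms and the powers $|x|^q$, $1\le q\le2$. If the third cumulants vanish, the distance is $O(\lambda)$.

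**Key words:** recursive estimation, time-varying systems, L-mixing processes, strong approximation, optimal transport, Bellman equation

**AMS Subject Classifications:** 62L20, 60F17, 49Q22, 93E12

## 1 Introduction

A recursive estimator with a small fixed gain $\lambda$ is commonly studied through the Gaussian process to which its rescaled error converges weakly (cf. [16]). Gerencsér [8] argued for describing the estimator itself, along a single trajectory. He bounded the almost sure time average of its absolute tracking error by $c\lambda^{1/2}$ when the true parameter moves at rate $O(\lambda^{3/2})$. The aim of this paper is to find how far the estimator is from its limiting process when the distance is measured in the same way. We allow every joint realization of the two processes and ask for the least possible average loss.

For distributions at a single time the rate is known. For contractive recursions with Markovian noise, the stationary law is within Wasserstein distance $O(\lambda)$ of a Gaussian law [23]; see also [19]. Quantitative approximations of trajectories are given in [2], [13] and [22]. For partial sums, the optimal orders of uniform approximation are given by the Komlós–Major–Tusnády theorem [14] and its extensions to dependent data [3], [12]. Exact constants for a single sum of independent scalars were found in [18]. To our knowledge, none of these works determines the optimal cost of coupling whole trajectories.

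Under the conditions listed in the abstract, we show that the relevant scale is $\lambda\sqrt{\log(1/\lambda)}$, and we find the optimal cost on this scale. Each time scale between $1$ and $1/\lambda$ forces a small coupling error. The covariance of this error can be chosen from an explicit convex set, and the choice may depend on the error made at coarser scales. Optimal coupling thus becomes optimal control of a martingale, with the logarithm of the scale as time. The principal difficulty is to prove that no other kind of coupling does better.

Several ideas are borrowed. The construction from coarse to fine scales goes back to [14], and linearizing the transport problem comes from planar matching [5], [1]. The passage from entropy to transport cost is used in [4], band-limited smoothing in [9], and conditioning on part of the innovations in [3] and [11]. We construct the value function as in [17] and smooth it as in [15].

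Most of the work concerns partial sums of the noise at a frozen parameter. Recursive estimators are treated in Section 3.

Let $(e_n)_{n\in\mathbb Z}$ be i.i.d. with values in a Polish space. Put $\mathcal F_n=\sigma(e_k:k\le n)$ and $\mathcal F_n^+=\sigma(e_k:k>n)$. For an adapted process $x$ let

$$M_q(x)=\sup_n\mathrm E^{1/q}|x_n|^q,\qquad \gamma_q(\tau)=\sup_n\mathrm E^{1/q}|x_n-\mathrm E(x_n|\mathcal F^+_{n-\tau})|^q .$$

The process is M-bounded if all $M_q(x)$ are finite, and L-mixing if in addition all $\gamma_q$ are summable [7]. We call $x_n=f(e_n,e_{n-1},\dots)$ *rapidly mixing* if it is M-bounded and $\gamma_q(\tau)=O(\tau^{-\infty})$ for all $q$. Here $O(\tau^{-\infty})$ means $O(\tau^{-r})$ for every $r$. For a centered rapidly mixing process $X$ in $\mathbb R^p$ set

$$\Sigma=\sum_k\mathrm E\,X_0\otimes X_k,\qquad \kappa=\sum_{k,l}\mathrm E\,X_0\otimes X_k\otimes X_l .$$

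The terms of these series decay faster than any power. A *coupling* of two processes is any joint realization with the given marginal laws. It need not be causal.

**Condition 1.1** $X$ and $X'$ are centered and rapidly mixing. They have the same nonsingular $\Sigma$, and third cumulants $\kappa$ and $\kappa'$.

**Condition 1.2** The loss $L:\mathbb R^p\to[0,\infty)$ is even and has bounded continuous second derivatives. For some $1\le q_0\le2$ and $c>0$,

$$L(x)\ge c|x|^{q_0}-C,\qquad |L_x(x)|\le C(1+|x|^{q_0-1}).$$

Uniform limits of such functions are also admitted.

All norms and all powers $|x|^q$ with $1\le q\le 2$ are admitted. Convexity is not required.

Let $W\ge0$ be a symmetric matrix. Choose an orthonormal eigenbasis of $\Sigma^{1/2}W\Sigma^{1/2}$, with eigenvalues $w_\alpha$. Let $\bar\kappa_{\alpha\beta\gamma}$ be the coordinates of $\bar\kappa=(\Sigma^{-1/2})^{\otimes3}(\kappa-\kappa')$ in this basis. With $0/0=0$, define

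$$K(W)=\frac1{12\pi}\sum_{\alpha,\beta,\gamma}\bar\kappa_{\alpha\beta\gamma}^2\left(\frac{w_\alpha w_\beta w_\gamma}{w_\alpha+w_\beta+w_\gamma}\right)^{1/2},\tag{1.1}$$

$$\mathcal C=\{\Gamma\ge0:\ \operatorname{tr}W\Gamma\ge K(W)\text{ for all }W\ge0\}.$$

For a standard normal vector $\xi$ put

$$T_hf(x)=\inf_{\Gamma\in\mathcal C}\mathrm Ef\big(x+(h\Gamma)^{1/2}\xi\big),\qquad v(t,x)=\inf_{h_1+\dots+h_m=t}T_{h_1}\cdots T_{h_m}L(x).\tag{1.2}$$

Thus $v$ is the least expected terminal loss of a martingale whose covariance rate is chosen in $\mathcal C$. The Bellman equation of this problem is $v_t=\frac12K(v_{xx})$, although we only use the definition (1.2). Write $v^*=v(1,0)$.

Let $S_n,S_n'$ be the partial sums of $X,X'$, and let $D_n=S_n-S'_n$.

**Theorem 1.1** *Assume Conditions 1.1 and 1.2.*

*(a) As $N\to\infty$, uniformly over all couplings,*

$$\mathrm E\inf_{c\in\mathbb R^p}\frac1N\sum_{n=1}^NL\Big(\frac{D_n-c}{\sqrt{\log N}}\Big)\ge v^*-o(1).$$

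*(b) For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and an infinite set $\mathcal N$ of integers, with consecutive ratios at most $1+\varepsilon$, such that for each $N\in\mathcal N$ some coupling satisfies*

$$\frac1N\sum_{n=1}^N\mathrm EL\Big(\frac{D_n}{\sqrt{\log N}}\Big)\le v^*+\varepsilon,\qquad \frac1N\sum_{n=1}^N\mathrm E|D_n|^2\le C_\varepsilon\log N,\qquad \mathrm E|D_N|^2\le C_\varepsilon .$$

*In particular, the least expected average loss tends to $v^*$.*

**Theorem 1.2** *Assume Condition 1.1 and $\kappa=\kappa'$. For $N$ in an infinite set with consecutive ratios at most $2$, some coupling satisfies $N^{-1}\sum_{n\le N}\mathrm E|D_n|^2+\mathrm E|D_N|^2\le C$.*

Both theorems hold uniformly over families indexed by a compact set, provided the mixing and moment bounds are uniform and $\Sigma,\kappa,\kappa'$ are continuous in the index.

The value is explicit in two cases. If $L(x)=\langle x,Wx\rangle$ with $W>0$, then $v^*=K(W)$, by (2.4) below. If $p=1$ and $L$ is convex, then $\mathcal C=[\sigma^2,\infty)$ and

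$$v^*=\mathrm EL(\sigma\xi),\qquad \sigma^2=\frac{(\kappa-\kappa')^2}{12\sqrt3\,\pi\,\Sigma^2}.\tag{1.3}$$

For $p\ge2$ the Bellman equation is in general fully nonlinear, and we claim no closed form for other losses.

## 2 The Proofs

The proof has seven steps. Steps 1–4 give the upper bounds and Steps 5–7 the lower bound. Replacing $L$ by $L(\Sigma^{1/2}\cdot)$, we assume $\Sigma=I$. Both $v^*$ and the average losses are 1-Lipschitz in $L$ for the supremum norm, so we may take $L$ smooth as in Condition 1.2. We write $\ell=\log N$. Couplings with a common marginal are joined by the gluing lemma [21].

**Step 1** We obtain $K$ from a finite dimensional problem.

Fix $M\ge2$ and consider the orthonormal basis

$$u_0(i)=M^{-1/2},\qquad u_a(i)=(2/M)^{1/2}\cos\frac{\pi a(i-1/2)}M,\quad 1\le a<M .$$

For $V=(V_1,\dots,V_M)\in(\mathbb R^p)^M$ put $x_a=\sum_iu_a(i)V_i$, and write $x=(x_0,x_+)$. For $a\ge1$ the partial sums $U_a(l)=\sum_{i\le l}u_a(i)$ are multiples of $\sin(\pi al/M)$. They are orthogonal, with squared norms $1/\mu_a$, where $\mu_a=4\sin^2(\pi a/2M)$.

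Let colons denote Wick products for the standard normal law, and write $\mathbf a=(a,\alpha)$. For a symmetric tensor $k$ define

$$h_k=\frac16\sum_{i,\alpha,\beta,\gamma}k_{\alpha\beta\gamma}:\!V_i^\alpha V_i^\beta V_i^\gamma\!:\ =\frac16\sum_{\mathbf a,\mathbf b,\mathbf c}t_{abc}k_{\alpha\beta\gamma}:\!x_{\mathbf a}x_{\mathbf b}x_{\mathbf c}\!:\,,$$

where $t_{abc}=\sum_iu_a(i)u_b(i)u_c(i)$. For $a,b,c\ge1$ we have $t_{a00}=0$, $t_{ab0}=M^{-1/2}1_{a=b}$ and

$$t_{abc}=(2M)^{-1/2}\big(1_{a=b+c}+1_{b=a+c}+1_{c=a+b}-1_{a+b+c=2M}\big).$$

Let $h_k^0(x_0)$ be the part of $h_k$ with $a=b=c=0$. A *corrector* for $k$ is a field $Q_{\mathbf a}=\sum q_{\mathbf{abc}}:\!x_{\mathbf b}x_{\mathbf c}\!:$, $a\ge1$, with $q_{\mathbf{abc}}$ symmetric in $\mathbf b,\mathbf c$, such that

$$\langle x_+,Q\rangle-\operatorname{div}_{x_+}Q=h_k-h_k^0 .\tag{2.1}$$

Equivalently, $q_{\mathbf{abc}}+q_{\mathbf{bca}}+q_{\mathbf{cab}}=t_{abc}k_{\alpha\beta\gamma}/2$ unless $a=b=c=0$, with the convention $q_{\mathbf{abc}}=0$ for $a=0$.

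Let $W>0$. Work in its eigenbasis and put $\mu_{\mathbf a}=\mu_a/w_\alpha$. For standard normal $x$, the *cost* of $Q$ is

$$\frac1M\sum_l\mathrm E\Big|W^{1/2}\sum_aU_a(l)Q_a\Big|^2=\frac2M\sum_{a\ge1} q_{\mathbf{abc}}^2/\mu_{\mathbf a}.$$

By the Cauchy–Schwarz inequality it is minimized by the corrector $Q_k^W$ with coefficients

$$q_{\mathbf{abc}}=\frac12\,t_{abc}k_{\alpha\beta\gamma}\frac{\mu_{\mathbf a}}{\mu_{\mathbf a}+\mu_{\mathbf b}+\mu_{\mathbf c}} .\tag{2.2}$$

This corrector is linear in $k$. It has conditional mean zero given $x_0$, because $t_{a00}=0$. Also $\mathrm E|Q^W_k|^2=O(M)$, because $\sum t_{abc}^2=O(M)$. For $k=\bar\kappa$ its cost is

$$\frac1{6M}\sum_{(a,b,c)\ne0}\ \sum_{\alpha,\beta,\gamma}\frac{t_{abc}^2\bar\kappa^2_{\alpha\beta\gamma}}{\mu_{\mathbf a}+\mu_{\mathbf b}+\mu_{\mathbf c}}=K(W)\log M+O(1).\tag{2.3}$$

To verify (2.3), note that $\mu_a\ge4a^2/M^2$. Hence the terms with a zero index, and those with $a+b+c=2M$, contribute $O(1)$. Replacing $\mu_a$ by $(\pi a/M)^2$ in the other terms changes the total by $O(1)$. What remains is

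$$\frac1{4\pi^2}\sum_{\alpha,\beta,\gamma}\bar\kappa_{\alpha\beta\gamma}^2\sum_{b,c\ge1,\ b+c<M}\frac1{m_{\alpha\beta\gamma}(b,c)},\qquad m_{\alpha\beta\gamma}(b,c)=\frac{(b+c)^2}{w_\alpha}+\frac{b^2}{w_\beta}+\frac{c^2}{w_\gamma}.$$

The form $m_{\alpha\beta\gamma}$ has determinant $d=(w_\alpha+w_\beta+w_\gamma)/(w_\alpha w_\beta w_\gamma)$. The integral of its reciprocal over the annulus with radii $1$ and $M$ is $2\pi d^{-1/2}\log M$. The signs of $b,c,b+c$ divide the plane into six sectors. By the symmetry of $\bar\kappa$, these contribute equally to the coefficient of $\log M$. This proves (2.3).

The right side of (1.1) is a quadratic form in $\bar\kappa$, given by a continuous function of the commuting matrices $W\otimes I\otimes I$, $I\otimes W\otimes I$, $I\otimes I\otimes W$. So $K$ is continuous in $(W,\bar\kappa)$. By (2.3) it is a limit of minima of linear functions of $W$, hence concave. Being also homogeneous and nonnegative, it is monotone. Its supergradients belong to $\mathcal C$, and therefore

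$$K(W)=\inf_{\Gamma\in\mathcal C}\operatorname{tr}W\Gamma,\qquad W\ge0 .\tag{2.4}$$

**Step 2** We collect the properties of $v$.

Let $L_{xx}\le C_0I$. The operators $T_h$ preserve the class of even functions $f\ge0$ for which $f-C_0|x|^2/2$ is concave. For such $f$ we have $|f_x|^2\le2C_0f$ almost everywhere, and for centered $Y$,

$$\mathrm Ef(x+Y)\le f(x)+C_0\mathrm E|Y|^2/2.\tag{2.5}$$

So all the functions in (1.2), with $t$ bounded, satisfy

$$|f(x)-f(y)|\le C(1+|x|+|y|)|x-y|.\tag{2.6}$$

Since $T_hT_{h'}\le T_{h+h'}$, refining a partition lowers the function in (1.2). By (2.6), $v(t,\cdot)$ is then the decreasing limit along one sequence of partitions. Monotone convergence and (2.5) give

$$v(t+h,x)\le\mathrm Ev\big(t,x+(h\Gamma)^{1/2}\xi\big)\quad(\Gamma\in\mathcal C),\qquad v(t+h,x)\le v(t,x)+Ch.\tag{2.7}$$

If $|K(W)-\tilde K(W)|\le\varepsilon\operatorname{tr}W$ for all $W$, then $\mathcal C+\varepsilon I\subset\tilde{\mathcal C}$. By (2.5) and symmetry, the two values differ by at most $C\varepsilon$. Applied in the original coordinates, this shows that $v^*$ is continuous in $(\Sigma,\kappa,\kappa')$.

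**Lemma 2.1** *For small $\delta>0$ there is a smooth $u(t,x)$, even in $x$, such that*

$$u_{xx}>0,\qquad u_t\le\min\{\tfrac12K(u_{xx}),C\},\qquad u(0,x)\le L(x)+C\delta(1+|x|),$$

*and $u(t,x)\ge v^*-C\delta$ for $1-3\delta\le t\le1-\delta$. The constant $C$ does not depend on $\delta$.*

**Proof:** Average $v(t+\delta s,x+\delta y)$ against a smooth density on $0\le s\le1$, $|y|\le1$, which is even in $y$. The result $u$ satisfies (2.7). Hence $u_t\le C$, and $u_t\le\frac12\operatorname{tr}\Gamma u_{xx}$ for all $\Gamma\in\mathcal C$. Any nonnegative definite matrix may be added to $\Gamma$, so $u_{xx}\ge0$. Now (2.4) gives $u_t\le\frac12K(u_{xx})$.

The two bounds on $u$ follow from (2.5)–(2.7), since an even convex function is least at $0$. Finally add $\delta(1+|x|^2)^{1/2}$ to $u$ and use the monotonicity of $K$. ∎

**Step 3** We couple $S$ to a standard Gaussian random walk $B$ with an explicit error.

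Fix $M$ and a large $n_*$. Let $N=n_0M^J$ with $n_*\le n_0\le Mn_*$, and put $n_j=n_0M^j$. Consecutive such $N$ have ratio at most $1+1/n_*$.

At level $j<J$, divide $[0,N]$ into blocks of length $n_{j+1}$, each made of $M$ intervals of length $n_j$. The increments of a path over these intervals, divided by $\sqrt{n_j}$, give a vector $x^j=(x_0^j,x_+^j)$ for each block, as in Step 1. All the $x^j_+$, together with $x_0^{J-1}$, are orthonormal coordinates for the normalized increments of level $0$. The vectors of $B$ are denoted by $Z^j$.

Given one vector $y=(y_a)_{a\ge1}$ for each block of level $j$, let $\Lambda_jy$ be the piecewise linear path equal to $\sum_aU_a(l)y_a$ at the $l$-th grid point of the block. We call a random path $r$ *bounded* if $N^{-1}\sum_{n\le N}\mathrm E|r_n|^2+\mathrm E|r_N|^2\le C$, where $C$ may depend on $M$ but not on $J$. We claim that for some coupling

$$S-B-\sum_j\Lambda_jQ^I_\kappa(Z^j)\quad\text{is bounded.}\tag{2.8}$$

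Let $\zeta$ be the i.i.d. noise of Lemma 4.3, and let $x^j$ be the vectors of the path $S+\zeta$. Let $\chi_n$ be a smooth radial cutoff, with bounded derivatives, equal to $1$ for $|x|\le\log n$ and to $0$ for $|x|\ge2\log n$. Put

$$\Psi_n(x)=x_+-n^{-1/2}\chi_n(x)Q_\kappa^I(x).\tag{2.9}$$

Talagrand's inequality [20] says that any law on $\mathbb R^d$ can be coupled to the standard normal law with mean square distance at most twice its relative entropy. Apply it to the family of all $\Psi_{n_j}(x^j)$, conditionally on all the $x^j_0$. By Lemma 4.3 we obtain a standard normal family $(Z_+^j)$, independent of the family $(x_0^j)$, such that

$$\bar{\mathrm E}\,|\Psi_{n_j}(x^j)-Z^j_+|^2\le Cn_j^{-3/2}.\tag{2.10}$$

Here $\bar{\mathrm E}$ is the expectation averaged over blocks. In the same way we obtain $Z_0^{J-1}$ with $\mathrm E|x_0^{J-1}-Z_0^{J-1}|^2\le C/N$.

Use independent randomizations in these couplings. The Gaussian variables of levels above $j$ are functions of $(x_0^j)$ and of their own randomizations. They are therefore independent of $(Z^j_+)$. So all the variables constructed are independent, and they are the coordinates of a Gaussian walk on the grid $n_0\mathbb Z$. We fill it in with independent Gaussian bridges.

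By (2.10), $\bar{\mathrm E}|x^j_+-Z^j_+|^2\le C/n_j$. Parseval's identity gives

$$\sum_{\rm blocks}\mathrm E|x_0^j-Z_0^j|^2\le \frac CN+C\sum_{i>j}\frac N{n_i^2}\le \frac{CN}{n_j^2},$$

so that $\bar{\mathrm E}|x^j-Z^j|^2\le C/n_j$. All moments of $x^j$ are bounded (cf. [7]). Also $|Q(x)-Q(z)|^2\le C|x-z|(|x|+|z|)^3$. Hence

$$\bar{\mathrm E}\,|Q^I_\kappa(x^j)-Q^I_\kappa(Z^j)|^2\le Cn_j^{-1/2}.\tag{2.11}$$

Combining (2.10), (2.11) and the tail bound of Lemma 4.3, we get

$$\bar{\mathrm E}\,\big|\sqrt{n_j}(x_+^j-Z_+^j)-Q_\kappa^I(Z^j)\big|^2\le Cn_j^{-1/2}.$$

Up to a bounded path, $S-B$ equals $\sum_j\sqrt{n_j}\Lambda_j(x_+^j-Z_+^j)$. Since $\sum n_j^{-1/4}<\infty$, (2.8) follows.

The terms of the sum in (2.8) are martingale differences as $j$ decreases. Taking $M=2$ and enlarging $N$ if necessary, we find for every $N\ge2$ a coupling with

$$N^{-1}\sum_{n\le N}\mathrm E|S_n-B_n|^2\le C\ell.\tag{2.12}$$

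**Proof of Theorem 1.2:** Couple $S$ and $S'$ to the same $B$ as in (2.8), and subtract. ∎

**Step 4** We prove Theorem 1.1(b).

Choose $h_1+\dots+h_m=1$ and a finite set $\mathcal C_0\subset\mathcal C$ such that the functions

$$f_m=L,\qquad f_{i-1}(x)=\min_{\Gamma\in\mathcal C_0}\mathrm Ef_i\big(x+(h_i\Gamma)^{1/2}\xi\big)$$

satisfy $f_0(0)\le v^*+\varepsilon$. This is possible by monotone convergence, as $\mathcal C_0$ increases to a countable dense subset of $\mathcal C$.

Let $\Gamma_M(W)$ be the covariance of $\sum_aU_a(l)(Q_{\bar\kappa}^W)_a(0,x_+)$, where $x_+$ is standard normal and $l$ is uniform on $\{0,\dots,M-1\}$. By Step 1, $\operatorname{tr}W\Gamma_M(W)=K(W)\log M+O(1)$.

Choose a finite set $\mathcal W$ of positive definite matrices such that each $W'\ge0$ of trace one has a majorant $W\in\mathcal W$ with $K(W)\le K(W')+\varepsilon/2$. For large $M$ and $\Gamma\in\mathcal C_0$, this majorant satisfies

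$$\operatorname{tr}W'\Gamma_M(W)\le\operatorname{tr}W'(\Gamma+\varepsilon I)\log M.$$

The minimax theorem gives probabilities $p_W$ and a matrix $\Gamma'\ge0$ with

$$(\Gamma+\varepsilon I)\log M=\sum_{W\in\mathcal W}p_W\Gamma_M(W)+\Gamma'.\tag{2.13}$$

We now build a second Gaussian walk $B'$ from $B$, going from coarse levels to fine ones and keeping $B'_N=B_N$. Suppose that a block of level $j$ has been assigned a matrix $\Gamma\in\mathcal C_0$, depending only on coarser levels. Draw $W$ with probabilities $p_W$, and put $R=Q^I_{\bar\kappa}-Q^W_{\bar\kappa}$.

By (2.1), $\langle x_+,R\rangle=\operatorname{div}_{x_+}R$. The cubic part of this identity shows that the homogeneous quadratic part of $R$ is orthogonal to $x_+$. Thus $|x_+|$ grows at most linearly along the flow $\dot x_+=R(x_0,x_+)$. The flow is therefore complete, and by the same identity it preserves the standard normal law of $x_+$.

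Run this flow from $Z^j$ for time $n_j^{-1/2}$. Then replace the coordinate $x_1$ by

$$(I-\Gamma''/n_j)^{1/2}x_1-n_j^{-1/2}\omega,\qquad \Gamma''=M\mu_1\Gamma',$$

where $\omega$ is an independent $N(0,\Gamma'')$ vector. Call the result $Z'^j_+$. Given the coarser levels, these vectors are independent and standard normal, so they define a Gaussian walk $B'$. Taylor's formula gives, in every $L_q$,

$$\sqrt{n_j}(Z^j_+-Z'^j_+)=-R(Z^j)+(\omega,0,\dots,0)+O(n_j^{-1/2}).$$

Couple $S$ to $B$ and $S'$ to $B'$ as in (2.8). The proof of (2.11) applies to the pair $Z^j,Z'^j$. Hence, up to a bounded path,

$$D=\sum_j\Lambda_jy^j,\qquad y^j=Q_{\bar\kappa}^W(Z^j)+(\omega,0,\dots,0).\tag{2.14}$$

Simplify each term of (2.14) by setting $Z_0^j=0$ and by using the value at the left grid point instead of linear interpolation. The changes are martingale differences in $j$. By Step 1, each has average mean square at most $C_\varepsilon$, uniformly in $M$. Their sum therefore has average mean square at most $C_\varepsilon\ell/\log M$.

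Evaluate the simplified terms at an independent uniform time in $\{0,\dots,N-1\}$. Its digits at different levels are independent. So, while $\Gamma$ is kept fixed, the terms are i.i.d. and centered, with covariance (2.13).

Split the levels into $m$ consecutive groups of $h_iJ+O(1)$ levels. Let $z_i$ be the sum of the simplified terms in the first $i$ groups, divided by $\sqrt\ell$. Note that $z_{i-1}$ is constant on each block of group $i$. Throughout that group assign the $\Gamma$ which attains $f_{i-1}(z_{i-1})$. The central limit theorem, with convergence of second moments, together with (2.5) and (2.6), gives

$$\mathrm Ef_i(z_i)\le\mathrm Ef_{i-1}(z_{i-1})+C\varepsilon h_i+o(1).$$

Thus $\mathrm EL(z_m)\le v^*+C\varepsilon+o(1)$, and $\mathrm E|z_m|^2\le C_\varepsilon$ uniformly in $M$. By (2.6), the simplifications cost at most $\varepsilon$ if first $M$ and then $J$ is large. This proves (b).

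For a compact family, one choice of $(h_i)$ and $\mathcal C_0$ works in a neighborhood of each index, by continuity of $K$. Finitely many choices suffice, with a common $M$.

**Step 5** We construct bounded test fields for the lower bound.

Fix $\delta>0$ and a finite set $\mathcal W$ of positive definite matrices, to be chosen in Step 7. Constants in Steps 5 and 6 may depend on them. Let $\xi_n$ now be the increments of $B$, and write $\nabla x_n=x_n-x_{n-1}$.

For $W\in\mathcal W$, work in its eigenbasis and let $\rho_\alpha$ be the $N(0,2/w_\alpha)$ density. For $N^\delta\le s\le N^{1-\delta}$ put

$$\rho^s_k=\operatorname{diag}(\rho_\alpha(k/s))\,1_{|k|\le s\ell},\qquad V_s(x)_n=s^{-1/2}\sum_k\rho^s_kx_{n-k}.$$

We have $\sum_k\nabla\rho_k^s=0$ and $\sum_k\|\nabla\rho^s_k\|\le C$.

Let $\varphi_0(x)=\frac13\sum\bar\kappa_{\alpha\beta\gamma}x^\alpha x^\beta x^\gamma$. Let $\varphi$ be $\varphi_0$ times a smooth radial cutoff of large fixed radius. Put $b=\ell^{1/4}$, $s_1=N^{1-\delta}$ and $s_{i+1}=s_ie^{-b}\ell^{-10}$. Let $m$ be the last $i$ with $s_ie^{-b}\ge N^\delta$, so that $mb/\ell\to1-2\delta$. Define

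$$y_s(n)=\sum_k\nabla\rho_k^s\,\varphi_x(V_s(\xi)_{n+k}),\qquad Y_i^W(n)=\int_{s_ie^{-b}}^{s_i}y_s(n)\frac{ds}s .$$

Then $\mathrm EY_i^W=0$ and $|Y_i^W|\le Cb$. By Lemma 4.1(b),

$$\sqrt s\,\big(\mathrm E\varphi(V_s(X)_n)-\mathrm E\varphi(V_s(X')_n)\big)=a_W+o(1)\tag{2.15}$$

for a constant $a_W$. We claim that, if the cutoff radius and then $N$ are large,

$$a_W\ge K(W)-\delta,\qquad \mathrm E\langle Y_i^W,W^{-1}Y_i^W\rangle\le(K(W)+\delta)b.\tag{2.16}$$

As the radius grows, $a_W$ tends to

$$\frac13\sum\bar\kappa^2_{\alpha\beta\gamma}\int\rho_\alpha\rho_\beta\rho_\gamma=\frac13\sum\bar\kappa^2_{\alpha\beta\gamma}\int_{\mathbb R^2} e^{-m_{\alpha\beta\gamma}(\omega)}\frac{d\omega}{4\pi^2}=K(W).$$

For the second inequality, first take $\varphi=\varphi_0$, and put $\psi(z)=\int_{s_ie^{-b}}^{s_i}se^{-s^2z}ds\le1/(2z)$. Apply Wick's formula and replace the Riemann sums, whose mesh is at most $N^{-\delta}$, by integrals. Up to $o(1)$, the expectation in (2.16) is

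$$2\sum\bar\kappa^2_{\alpha\beta\gamma}\int\frac{(\omega_1+\omega_2)^2}{w_\alpha}\psi(m_{\alpha\beta\gamma})^2\frac{d\omega}{4\pi^2}=\frac23\sum\bar\kappa^2_{\alpha\beta\gamma}\int m_{\alpha\beta\gamma}\,\psi(m_{\alpha\beta\gamma})^2\frac{d\omega}{4\pi^2}.$$

The equality follows by symmetrization. Since $z\psi(z)^2\le\psi(z)/2$, the right side is at most $K(W)b$.

It remains to control the cutoff. For $s\le s'$ the cross-covariances of $V_s(\xi)$ and $V_{s'}(\xi)$ are $O(\sqrt{s/s'})$, and their own covariance matrices are uniformly nonsingular. The maximal correlation of two jointly Gaussian vectors equals their largest linear correlation [10]. So the change in $Y_i^W$ caused by the cutoff has variance at most

$$Cb\,\sup_s\mathrm E|(\varphi-\varphi_0)_x(V_s(\xi)_0)|^2.$$

This is an arbitrarily small multiple of $b$, and (2.16) follows.

**Step 6** We show that every coupling of bounded cost has the same conditional correlation with the test fields.

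Take a coupling for which the left side of Theorem 1.1(a) is at most $v^*$, since otherwise there is nothing to prove. Let $c$ be a measurable minimizer. Condition 1.2 gives $|c|\le C(\sqrt\ell+\max_n|D_n|)$, so the moments of $c$ grow polynomially in $N$.

Couple $B$ to $S'$ as in (2.12), and extend $X,X',\xi$ to stationary sequences. Put $\Delta=S-B-c$ and $\Delta'=S'-B$. Then $D-c=\Delta-\Delta'$, and

$$N^{-1}\sum_{n\le N}\mathrm E(|\Delta_n|+|\Delta'_n|)\le C\sqrt\ell .\tag{2.17}$$

Let $\nu$ be an independent random time in $[\delta N,(1-\delta)N]$ such that

$$\mathrm P(\nu=n)\le(1+5\delta)/N,\qquad |\mathrm P(\nu=n+1)-\mathrm P(\nu=n)|\le C/N^2.$$

Let $\tilde Y_i^W$ be $Y_i^W(\nu)$ plus an independent uniform vector in $[-1,1]^p$. Let $\mathcal G_i=\sigma(\tilde Y_j^W:j\le i,\ W\in\mathcal W)$.

**Lemma 2.2** *For $W\in\mathcal W$ write $\tilde Y_i=\tilde Y_i^W$ and $R_i=\langle\tilde Y_i,W^{-1}\tilde Y_i\rangle$. Then*

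$$\mathrm E|\mathrm E(\tilde Y_i|\mathcal G_{i-1})|+\mathrm E|\mathrm E(R_i|\mathcal G_{i-1})-\mathrm ER_i|\le C\ell^{-3},\tag{2.18}$$

$$\sum_{i=1}^m\mathrm E\big|\mathrm E(\langle\tilde Y_i,D_\nu-c\rangle|\mathcal G_{i-1})-a_Wb\big|=o(\ell).\tag{2.19}$$

**Proof:** Test against a $\mathcal G_{i-1}$-measurable variable bounded by $1$, and integrate out the uniform vectors. The result is a function of the $Y_j^{W'}(\nu)$, $j<i$, which is bounded by $1$ and 1-Lipschitz for the $\ell^1$ norm. Write it as $g_\nu(\xi)$, and define $g_n(x)$ for any sequence $x$ by the same formulas. Then

$$|g_n(x)-g_n(x')|\le C\sum_{W'\in\mathcal W}\int_{s_i\ell^{10}}^{s_1}\sum_k\|\nabla\rho^{s'}_k\|\,|V_{s'}(x-x')_{n+k}|\frac{ds'}{s'},\tag{2.20}$$

where the kernels are those of $W'$. For $i=1$ the function $g$ is constant. All estimates below are uniform in $g$ and $i$.

Let $g_n^\circ(x)$ be the value of $g_n$ after the entries of $x$ within distance $3s_i\ell$ of $n$ have been set to zero.

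Let $\Omega_0$ be the event that every increment of $S,S',B$ over an interval in $[0,N]$ of length $k$ is at most $\ell\sqrt{k\vee N^\delta}$. By Lemma 4.1(a), its complement has probability $O(N^{-\infty})$. It can therefore be neglected in all the expectations below. On $\Omega_0$, summation by parts in (2.20) gives

$$|g_n(\xi)-g^\circ_{n+k}(\xi)|\le C\int_{s_i\ell^{10}}^\infty\ell\sqrt{\frac{s_i\ell}{s'}}\,\frac{ds'}{s'}\le C\ell^{-7/2},\qquad |k|\le s_i\ell+1.\tag{2.21}$$

Since $g_n^\circ(\xi)$ is independent of $Y_i^W(n)$, and $|\tilde Y_i|\le Cb$, (2.18) follows.

Now let $s_ie^{-b}\le s\le s_i$. We have $X-\xi=\nabla\Delta$. Summation by parts in (2.20), together with (2.17), gives

$$\sqrt s\,\mathrm E|g_\nu^\circ(X)-g_\nu^\circ(\xi)|\le C\ell^{-9/2}.\tag{2.22}$$

Put $A_n=\sum_k\nabla\rho_k^s\Delta_{n-k}$, so that $V_s(X)_n-V_s(\xi)_n=A_n/\sqrt s$. The first two derivatives of $\varphi$ are bounded. Taylor's formula and (2.22) yield

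$$\begin{aligned}&\sqrt s\,\mathrm E\big[g_\nu^\circ(X)\varphi(V_s(X)_\nu)-g_\nu^\circ(\xi)\varphi(V_s(\xi)_\nu)\big]\\&\qquad=\mathrm E\,g_\nu^\circ(\xi)\langle\varphi_x(V_s(\xi)_\nu),A_\nu\rangle+O(\mathrm E\,r_s(|A_\nu|))+o(1),\end{aligned}\tag{2.23}$$

where $r_s(z)=z^2/(\sqrt s+z)$.

We next sum the remainders over all scales, using only the first moment bound (2.17). On $\Omega_0$, the oscillation of $\Delta$ over the range of the kernel is at most $\ell^2\sqrt s$. Hence $|A_n|\le C\ell^2\sqrt s$. Distinguish whether $|\Delta_n|>\ell^2\sqrt s$, and use the convexity of $r_s$ in the other case. This gives

$$r_s(|A_n|)\le C\ell^2\sqrt s\,1_{|\Delta_n|>\ell^2\sqrt s}+C\sum_k\|\nabla\rho_k^s\|\,r_s(|\Delta_{n-k}|)1_{|\Delta_{n-k}|\le2\ell^2\sqrt s}.$$

For every $z\ge0$,

$$\int_0^\infty\big(\ell^2\sqrt s\,1_{z>\ell^2\sqrt s}+r_s(z)1_{z\le2\ell^2\sqrt s}\big)\frac{ds}s\le Cz\log\ell .$$

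Averaging over $n$ first and then integrating, we obtain

$$\int_{N^\delta}^{N^{1-\delta}}\mathrm E\,r_s(|A_\nu|)\frac{ds}s\le C\sqrt\ell\log\ell=o(\ell).\tag{2.24}$$

On the left of (2.23), the Gaussian term has mean zero, by independence and because $\varphi$ is odd. In the other term replace each $X_k$ by $\mathrm E(X_k|\mathcal F^+_{k-\lfloor N^\delta\rfloor})$. This makes the two factors independent, with an error $O(N^{-\infty})$. By (2.21), (2.22) and Lemma 4.1(b), the left side equals

$$\mathrm Eg_\nu(\xi)\cdot\sqrt s\,\mathrm E\varphi(V_s(X)_0)+o(1).$$

On the right of (2.23), expand $A_\nu$ and shift $\nu$ to $\nu+k$ in the $k$-th term. By the smoothness of the law of $\nu$, this costs $O(s\ell^{3/2}/N)$. By (2.21), we may then replace $g^\circ_{\nu+k}$ by $g_\nu$ at a cost $O(\ell^{-3})$. The main term becomes $\mathrm E\,g_\nu(\xi)\langle y_s(\nu),\Delta_\nu\rangle$.

Subtract the same identity for $X'$ and use (2.15). We obtain

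$$\mathrm E\,g_\nu(\xi)\big(\langle y_s(\nu),D_\nu-c\rangle-a_W\big)=o(1),$$

up to remainders that do not depend on $g$ and are controlled by (2.24). Integrate over $s$, take the supremum over $g$, and sum over $i$. This proves (2.19). ∎

**Step 7** We prove Theorem 1.1(a). In this step $C$ does not depend on $\delta$.

Let $u$ be given by Lemma 2.1. By compactness we can choose a finite set $\mathcal W$ of positive definite matrices and $r_0>0$ with the following property. For each $t\in[0,1]$ and $|x|\le1/\delta$, some $W\in\mathcal W$ satisfies

$$u_{xx}\ge W,\qquad u_t\le\tfrac12K(W)+\delta$$

throughout the $r_0$-neighborhood of $(t,x)$. For this $W$, all $d\in\mathbb R^p$ and all sufficiently small $y$,

$$u(t,x+d)-u(t,x)-\langle u_x(t,x),d\rangle\ge\langle y,d\rangle-\tfrac12\langle y,W^{-1}y\rangle .\tag{2.25}$$

Indeed, the left side is at least $\frac12\langle d,Wd\rangle$ for $|d|\le r_0$. By convexity it is at least a fixed positive multiple of $|d|$ for $|d|\ge r_0$.

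Put

$$z_i=\mathrm E(D_\nu-c\,|\,\mathcal G_i)/\sqrt\ell,\qquad t_i=(m-i)b/\ell .$$

By (2.17), $\mathrm P(|z_{i-1}|>1/\delta)\le C\delta$. On this event we use only convexity and $u_t\le C$. On its complement we apply (2.25) at $(t_i,z_{i-1})$, with $d=z_i-z_{i-1}$ and $y=\tilde Y_i^W/\sqrt\ell=O(\ell^{-1/4})$.

By (2.16) and Lemma 2.2, the conditional mean of the right side of (2.25) is at least $(\frac12K(W)-2\delta)b/\ell$, up to errors whose expected absolute values sum to $o(1)$. Changing the time from $t_{i-1}$ to $t_i$ lowers $u$ by at most $(\frac12K(W)+\delta)b/\ell$. Summation over $i$ gives

$$\mathrm Eu(0,z_m)\ge u(t_0,z_0)-C\delta-o(1)\ge v^*-C\delta-o(1).$$

By Jensen's inequality and Lemma 2.1,

$$\mathrm EL\big((D_\nu-c)/\sqrt\ell\big)\ge v^*-C\delta-o(1).$$

Since $L\ge0$, $\mathrm P(\nu=n)\le(1+5\delta)/N$, and $\delta$ is arbitrary, (a) follows. All the estimates are uniform over compact families. This completes the proof of Theorem 1.1. ∎

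## 3 Time Varying Recursive Estimators

Let $\Theta^*\subset\Theta\subset\mathbb R^p$, with $\Theta^*$ compact. Let $H_n(\theta,\vartheta)=H(\theta,\vartheta;e_n,e_{n-1},\dots)$, where $\theta\in\Theta$ is the trial value and $\vartheta\in\Theta^*$ is the true parameter. We consider $\Theta$-valued processes satisfying

$$\theta_n=\theta_{n-1}+\lambda\big(H_n(\theta_{n-1},\theta_n^*)+\delta H_n\big).\tag{3.1}$$

For any sequence write

$$\|x\|_q=\limsup_{T\to\infty}\Big(\frac1T\sum_{n\le T}|x_n|^q\Big)^{1/q}.$$

The constants in the following conditions do not depend on $\lambda$.

**Condition 3.1** We have

$$|H_n(\theta,\vartheta)-X_n(\vartheta)-G_n(\vartheta)(\theta-\vartheta)|\le R_n|\theta-\vartheta|^2.$$

The processes $R$, $X(\vartheta)$, $G(\vartheta)$, and the difference quotients of $X$ and $G$ in $\vartheta$, are rapidly mixing with uniform bounds.

**Condition 3.2** For each $\vartheta$, the process $X(\vartheta)$ is centered and $\Sigma(\vartheta)$ is nonsingular. The eigenvalues of $A(\vartheta)=\mathrm EG_n(\vartheta)$ have negative real parts.

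**Condition 3.3** The sequence $\theta_n^*\in\Theta^*$ is deterministic, and $|\theta^*_{n+1}-\theta^*_n|\le c\lambda^{3/2}$.

**Condition 3.4** For each $\lambda$ the process $\theta$ is adapted and M-bounded. Almost surely $\|\theta-\theta^*\|_q\le c_q\lambda^{1/2}$ and $\|\delta H\|_q\le c_q\lambda$ for all $q$.

**Remark** Consider the state space scheme of [8, Section 3], with i.i.d. driving noise, smooth coefficients and nonsingular $\Sigma(\vartheta)$. There $H_n$ is a quadratic function of the state of a stable linear system, so mixing is geometric. Condition 3.3 includes the tuning $\lambda\asymp\dot S^{2/3}$ of that paper, where $\dot S$ is the rate of change. Under the hypotheses of its Theorem 3.1, Condition 3.4 is supplied by its Corollary 3.2, its Lemma 3.6 and the proof of its Lemma 3.5.

The Gaussian limiting process is

$$\theta'_n=\theta'_{n-1}+\lambda\big(A(\theta_n^*)(\theta'_{n-1}-\theta_n^*)+\Sigma(\theta_n^*)^{1/2}\xi_n\big).\tag{3.2}$$

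It satisfies the same conditions, with $\kappa'=0$. More generally, we let $\theta'$ be any estimator satisfying them with the same $\theta^*$, $A$ and $\Sigma$. Let $v^*(\vartheta)$ be the value belonging to the pair $X(\vartheta),X'(\vartheta)$, and put

$$\bar v=\limsup_{T\to\infty}\frac1T\sum_{n\le T}v^*(\theta_n^*),\qquad \mathcal J=\limsup_{T\to\infty}\frac1T\sum_{n\le T}L\Big(\frac{\theta_n-\theta'_n}{\lambda\sqrt{\log(1/\lambda)}}\Big).$$

**Theorem 3.1** *Let $\theta$ and $\theta'$ satisfy Conditions 3.1–3.4 with the same $\theta^*,A,\Sigma$, and let $L$ satisfy Condition 1.2. There is a deterministic $\varepsilon(\lambda)$, tending to $0$ with $\lambda$, such that*

*(a) every coupling of $\theta$ and $\theta'$ has $\mathcal J\ge\bar v-\varepsilon(\lambda)$ with probability 1;*

*(b) some coupling has $\mathcal J\le\bar v+\varepsilon(\lambda)$ with probability 1.*

**Theorem 3.2** *If in addition $\kappa(\vartheta)=\kappa'(\vartheta)$ for all $\vartheta$, then for small $\lambda$ some coupling has $\|\theta-\theta'\|_2\le C\lambda$ with probability 1.*

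For the average absolute error, which is the criterion of [8], formula (1.3) gives the following.

**Corollary 3.3** *Assume Conditions 3.1–3.4 with $p=1$ and $\theta^*$ constant, and let $\theta'$ be given by (3.2). The least almost sure bound on $\|\theta-\theta'\|_1$ over all couplings is*

$$\Big(\frac{|\kappa|}{\pi\,108^{1/4}\,\Sigma}+o(1)\Big)\lambda\sqrt{\log(1/\lambda)} .$$

The logarithm can be present even when the driving noise is symmetric. Let $y_n=ay_{n-1}+e_n$ with $|a|<1$, where $e_n$ is bounded, symmetric and of unit variance. Take $H_n=y_{n-1}(y_n-\theta y_{n-1})$. Then $X_n=y_{n-1}e_n$, $\Sigma=(1-a^2)^{-1}$ and

$$\kappa=3\sum_{k>0}\mathrm EX_0X_k^2=6a(1-a^2)^{-2}.$$

Under Condition 3.4, the constant in the corollary is $12^{1/4}|a|/(\pi(1-a^2))$.

The proofs use three facts from [7]. L-mixing is preserved by sums, products and exponentially stable linear filters. L-mixing processes obey the strong law, so that $\|x\|_q\le M_q(x)$ almost surely for even $q$. A centered L-mixing process satisfies

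$$\mathrm E\Big|\sum a_kx_k\Big|^2\le C\Big(M_2(x)+\sum_\tau\gamma_2(\tau)\Big)^2\sum\|a_k\|^2.$$

Put $A_n=A(\theta_n^*)$. Let $z=\mathcal Rx$ be the solution of

$$z_n=(I+\lambda A_n)z_{n-1}+\lambda x_n,\qquad z_0=0.$$

The solutions of $A_n^TP_n+P_nA_n=-I$ are bounded, uniformly positive definite, and change by $O(\lambda^{3/2})$ per step. For small $\lambda$ we therefore have

$$(I+\lambda A_n)^TP_n(I+\lambda A_n)\le(1-c\lambda)P_{n-1}.\tag{3.3}$$

So the transition matrices are bounded by $Ce^{-c\lambda(n-k)}$. It follows that

$$\|\mathcal Rx\|_2\le C\|x\|_2,\qquad \mathcal R\nabla x=\lambda x+\lambda\mathcal R(A_nx_{n-1}),\tag{3.4}$$

where the identity holds up to an exponentially decaying term.

If $x$ is an M-bounded martingale difference sequence, then almost surely

$$\|\mathcal Rx\|_2\le C\lambda^{1/2}\|x\|_2 .\tag{3.5}$$

To see this, expand $\langle z_n,P_nz_n\rangle$, use (3.3) and sum over $n$. The cross terms are martingale differences with bounded variances, so their averages tend to zero.

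Divide the time axis into windows $(kN,(k+1)N]$ with $\lambda N\le1$, and put $\vartheta_k=\theta^*_{kN+1}$. In the $k$-th window, let $\hat X_n$ be $X_n(\vartheta_k)$ with the innovations up to time $kN$ replaced by a fresh independent copy. The windows of $\hat X$ are independent, and each is a segment of a stationary process.

**Lemma 3.4** *With probability 1, $\|\theta-\mathcal R(\hat X_n-A_n\theta_n^*)\|_2\le C/N$.*

**Proof:** Put $\eta_n=\theta_{n-1}-\theta_n^*$ and $\bar G=G-A$. The conditions give $\|\eta\|_q\le C\lambda^{1/2}$ and $\|\nabla\eta\|_q\le C\lambda$. Up to a decaying term,

$$\theta=\mathcal R\big(X_n(\theta_n^*)-A_n\theta_n^*+\bar G_n(\theta_n^*)\eta_n+r_n\big),\qquad\|r\|_2\le C\lambda .$$

Let $F_n(\vartheta)=\sum_{k\ge1}\mathrm E(\bar G_{n+k}(\vartheta)|\mathcal F_n)$. The $k$-th term has $L_q$ norm at most $\gamma_q(k)$ and mixing coefficient at most $2\gamma_q(k+\tau)$. So $F$ and its difference quotients are rapidly mixing. The process $m_n=\bar G_n+F_n-F_{n-1}$ is a martingale difference sequence, and

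$$\bar G_n(\theta_n^*)\eta_n=m_n(\theta_n^*)\eta_n-\nabla\big(F_n(\theta^*_{n+1})\eta_{n+1}\big)+\big(F_n(\theta^*_{n+1})\eta_{n+1}-F_n(\theta_n^*)\eta_n\big).$$

By (3.4), (3.5) and Hölder's inequality, $\mathcal R$ maps each of the three terms to a sequence of seminorm $O(\lambda)$.

The process $X_n(\theta_n^*)-X_n(\vartheta_k)$ is centered, with moment and mixing bounds $O(N\lambda^{3/2})=O(\lambda^{1/2})$. Its image under $\mathcal R$ has $M_2\le C\lambda$.

Finally, $\mathrm E^{1/2}|X_n(\vartheta_k)-\hat X_n|^2\le2\gamma_2(n-kN)$. These bounds have a bounded sum over each window, so the image of this difference has $M_2\le C/N$. Both images are L-mixing, once each fresh copy is counted as part of the innovation at the start of its window. The strong law finishes the proof. ∎

**Proof of Theorem 3.1:** We may take $L$ smooth. Write $\ell=\log(1/\lambda)$ and choose $N\asymp\lambda^{-1}\ell^{-1/4}$, so that $\log N/\ell\to1$. Put $x=\hat X-\hat X'$ and $\Delta=\lambda^{-1}\mathcal Rx$. Let $D_n$ be the sum of $x$ from the start of the current window up to $n$. By Lemma 3.4,

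$$\|(\theta-\theta')/\lambda-\Delta\|_2\le C\ell^{1/4}.\tag{3.6}$$

The functions $\Sigma,\kappa,\kappa'$ are continuous on $\Theta^*$. By Step 2, $v^*(\theta_n^*)-v^*(\vartheta_k)\to0$ uniformly.

To prove (b), fix $\varepsilon$ and take $N\in\mathcal N$. Couple the windows of $\hat X$ and $\hat X'$ independently as in Theorem 1.1(b), and attach $\theta,\theta'$ by gluing. We have $x=\nabla D+j$, where $j_n=D_{n-1}$ at the first instant of a window and $j_n=0$ otherwise. By (3.4),

$$\Delta=D+\mathcal R(A_nD_{n-1})+\lambda^{-1}\mathcal Rj .\tag{3.7}$$

The windows of $D$ are independent and centered. Hence the second term has mean square at most $C_\varepsilon\lambda N\ell$. The bound on $D_N$ shows that the third has mean square at most $C_\varepsilon(\lambda N)^{-2}$. Both terms are L-mixing, so almost surely

$$\|\Delta-D\|_2=o(\sqrt\ell),\qquad \|D\|_2\le C_\varepsilon\sqrt\ell.$$

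By (2.6), (3.6) and the strong law for independent windows, $\mathcal J\le\bar v+\varepsilon+o(1)$. Now let $\varepsilon$ tend to zero slowly with $\lambda$.

To prove (a), take any coupling and attach $\hat X,\hat X'$ by gluing. Only paths with $\mathcal J\le\max v^*$ need be considered. On them $\|\Delta\|_{q_0}\le C\sqrt\ell$. In the $k$-th window,

$$D_n+\Delta_{kN}=\Delta_n-\lambda\sum_{kN<i\le n}A_i\Delta_{i-1}.$$

The last term has $q_0$-seminorm at most $C\lambda N\|\Delta\|_{q_0}=o(\sqrt\ell)$. By Condition 1.2 and Hölder's inequality,

$$\mathcal J\ge\limsup_{T\to\infty}\frac1T\sum_{k<T}c_k-o(1),\tag{3.8}$$

where $c_k$ is the random infimum in Theorem 1.1(a) for the $k$-th window.

The $c_k$ need not be independent, but duality removes this difficulty. For fixed $N$ they have bounded second moments, uniformly in $k$ and in the coupling. So Theorem 1.1(a) remains true for the costs truncated at a large level depending on $N$.

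Kantorovich duality for bounded continuous costs [21] now gives uniformly bounded functions $\phi_k$ of the $k$-th window of $\hat X$, and $\phi'_k$ of the $k$-th window of $\hat X'$, such that

$$\phi_k+\phi_k'\le c_k,\qquad \mathrm E\phi_k+\mathrm E\phi_k'\ge v^*(\vartheta_k)-o(1).$$

Each of the sequences $(\phi_k)$ and $(\phi'_k)$ consists of independent variables. Applying the strong law to each, and using (3.8), proves (a). ∎

**Proof of Theorem 3.2:** Take $1/2\le\lambda N\le1$ and use the couplings of Theorem 1.2. All three terms of (3.7) then have bounded seminorm, and Lemma 3.4 gives the claim. ∎

## 4 Appendix: Three Lemmas on Rapidly Mixing Sums

Here $X$ is centered and rapidly mixing, with $\Sigma=I$. We fix a sufficiently small $\eta>0$, which may depend on $M$ and $p$.

Given $n$, put $m=\lceil n^\eta\rceil$. Form $\bar X_k$ by truncating $\mathrm E(X_k|\mathcal F^+_{k-m})$ at level $n^\eta$ and subtracting the mean. Then $X_k-\bar X_k=O(n^{-\infty})$ in every $L_q$.

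We use the following result of [6, Section 9.1]. If $n'$ real variables are bounded by $a$ and have a dependency graph of degree at most $d$, the $r$-th cumulant $c_r$ of their sum satisfies

$$|c_r|\le2^{r-1}r^{r-2}n'(d+1)^{r-1}a^r.$$

Consequently, for a sum of at most $n^{1+\eta}$ terms $\langle a_k,\bar X_k\rangle$ with $|a_k|\le Cn^{\eta-1/2}$,

$$|c_r|/r!\le n^{1+\eta}(Cn^{3\eta-1/2})^r .\tag{4.1}$$

The same bound holds conditionally on $\mathcal F_0$. In particular the cumulant series converges, and its terms with $r\ge4$ sum to $O(n^{13\eta-1})$.

**Lemma 4.1** *(a) Uniformly in $k\le N$,*

$$\mathrm P\big(|S_k|>\sqrt{k\vee N^\delta}\,\log N\big)=O(N^{-\infty}).$$

*(b) In the notation of Step 5, let $V$ be centered normal with covariance $\operatorname{diag}(\int\rho_\alpha^2)$. Uniformly in $s$,*

$$\sqrt s\,\mathrm E\varphi(V_s(X)_0)\to\frac16\sum\kappa_{\alpha\beta\gamma}\,\mathrm E\,\partial_{\alpha\beta\gamma}\varphi(V)\int\rho_\alpha\rho_\beta\rho_\gamma .$$

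**Proof:** For (a), take $n=k\vee N^\delta$. By (4.1) and the boundedness of the variance, the moment generating function of $n^{-1/2}\sum_{i\le k}\bar X_i$ is bounded at each fixed argument. Apply Markov's inequality.

For (b), take $n=s$. Let $c_2,c_3$ be the cumulants of $\langle\omega,V_s(X)_0\rangle$. For $|\omega|\le s^\eta$, (4.1) shows that the characteristic function is

$$e^{-c_2/2}(1-ic_3/6)+O(s^{C\eta-1}).$$

The covariance of $V_s(X)_0$ tends to that of $V$. Its third cumulants, multiplied by $\sqrt s$, tend to $\kappa_{\alpha\beta\gamma}\int\rho_\alpha\rho_\beta\rho_\gamma$. Integrate against the rapidly decreasing Fourier transform of $\varphi$. The leading term vanishes because $\varphi$ is odd. ∎

For a finite set $I\subset\mathbb Z$, let $X^I$ be $X$ with the $e_k$, $k\in I$, replaced by independent copies. Put

$$a(I)=\mathrm E\exp\Big(i\sum_k\langle\omega,X_k-X_k^I\rangle\Big),\qquad a(l)=a(\{1,\dots,l\}).$$

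**Lemma 4.2** *There is $\delta_0>0$ such that, for every $c>0$, we have $a(\lfloor n/3\rfloor)=O(n^{-\infty})$ uniformly for $cn^{\eta-1/2}\le|\omega|\le\delta_0$.*

**Proof:** We have

$$a(I)=\lim_{T\to\infty}\mathrm E\Big|\mathrm E\Big(e^{i\sum_{|k|\le T}\langle\omega,X_k\rangle}\,\Big|\,e_j,\ j\notin I\Big)\Big|^2 .$$

So $a(I)$ is nonnegative and decreases as $I$ grows.

Take $I=(0,l]\cup(2l,3l]$ and replace $X_k$ by $\mathrm E(X_k|\mathcal F^+_{k-\lfloor l/2\rfloor})$. The exponent changes by $O(l^{-\infty})$ in $L_1$ and splits into two independent parts. Hence

$$a(3l)\le a(l)^2+O(l^{-\infty}).$$

For $I=(0,l]$, the sum $\sum_k(X_k-X_k^I)$ is within $O(1)$ in $L_2$ of the difference of two independent copies of $S_l$. Take $l=\lceil2/|\omega|^2\rceil$. By the central limit theorem, which follows from (4.1), $a(l)\to e^{-2}$ as $\omega\to0$. So $a(l)\le1/4$ for $|\omega|\le\delta_0$.

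Start the recursion at $l_1=l\vee\lceil\sqrt n\rceil\le Cn^{1-2\eta}$. Its error terms are then at most some $\epsilon=O(n^{-\infty})$, and induction gives

$$a(3^jl_1)\le4^{-2^j}+4\epsilon.$$

For the largest $j$ with $3^jl_1\le n/3$, the number $2^j$ exceeds a positive power of $n$. ∎

Let $(\zeta_t)$ be i.i.d. and independent of the innovations. We take their density symmetric and rapidly decreasing, with characteristic function supported in $|\omega|\le\delta_0/(M+1)$. Such a density is obtained by normalizing the squared Fourier transform of a smooth even function with small support.

**Lemma 4.3** *Let $x^{(1)},\dots,x^{(R)}$ be the vectors of $S+\zeta$ on consecutive blocks, each made of $M$ intervals of length $n\ge n_*$. The conditional law of $(\Psi_n(x^{(k)}))_k$ given $(x_0^{(k)})_k$ has expected relative entropy at most $CRn^{-3/2}$ with respect to the standard normal law. The relative entropy of $x^{(1)}$ is at most $C/n$, and $\mathrm P(|x^{(1)}|>\log n)\le Cn^{-2}$.*

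**Proof:** Consider the block $[n,(M+1)n]$, with normalized increments $V=(V_1,\dots,V_M)$ and coordinates $x$. Put $V_0=(S_n+\zeta_n)/\sqrt n$. Let $f$ be the conditional density of $(V_0,V)$ given $\mathcal F_0$, and let $\hat f(\omega_0,\dots,\omega_M)$ be its characteristic function. Because of the noise, $f\le Cn^{(M+1)p/2}$, and $\hat f$ vanishes unless all $|\omega_j|\le\delta_0\sqrt n$.

Suppose first that $|\omega|>n^\eta$. Choose the largest $|\omega_j|$, and let $I$ be the middle third of the corresponding interval. Conditioning on all innovations outside $I$ gives

$$\mathrm E|\hat f(\omega)|^2\le a(I)+O(n^{-\infty}),$$

with $a$ evaluated at $\omega_j/\sqrt n$. By Lemma 4.2 this is $O(n^{-\infty})$.

For $|\omega|\le n^\eta$, replace $X$ by $\bar X$ and use (4.1). Conditioning on $\mathcal F_0$ affects a joint cumulant of order at most three only if all its time indices are at most $3m$. The unconditional second and third cumulants of the unnormalized interval sums are $nI+O(1)$ and $n\kappa+O(1)$ within one interval. The mixed ones are $O(1)$. Expanding the exponential, we find with an $L_2$ error $O(n^{-5})$ that

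$$\hat f(\omega)=e^{-|\omega|^2/2}\Big(1+i\langle\tau,\omega_0\rangle+\frac1{6\sqrt n}\sum_j\langle\kappa,(i\omega_j)^{\otimes3}\rangle+P(i\omega)\Big).$$

Here $\tau=O(n^{2\eta-1/2})$ is $\mathcal F_0$-measurable. The polynomial $P$ has bounded degree, no constant term, and coefficients $O(n^{C\eta-1})$. Let $f_1$ be the inverse Fourier transform of the displayed expression. Then $\int f_1=1$ and

$$\mathrm E\sup|f-f_1|^2=O(n^{-8}).\tag{4.2}$$

Let $\mathsf g$ denote standard normal densities, and put $h_*(z)=\frac16\sum\kappa_{\alpha\beta\gamma}:\!z^\alpha z^\beta z^\gamma\!:$. Define

$$\pi_*(V_0)=\mathsf g(V_0)\Big(1+\chi_n(V_0)\big(\langle\tau,V_0\rangle+n^{-1/2}h_*(V_0)\big)\Big),$$

$$\pi(x)=\mathsf g(x_0)\big(1+n^{-1/2}\chi_n(x_0)h^0_\kappa(x_0)\big)\;\mathsf g(\Psi_n(x))\det\frac{\partial\Psi_n}{\partial x_+}.$$

For large $n$ the map $x_+\mapsto\Psi_n(x)$ is a diffeomorphism. Since the perturbations in the brackets are odd, $\pi_*$ and $\pi$ are probability densities. Under $\pi$, the vector $\Psi_n(x)$ is standard normal and independent of $x_0$. The product $g=\pi_*\pi$ lies between $\mathsf g/2$ and $2\mathsf g$.

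Let $\mathcal B$ be the ball of radius $\sqrt{6\log n}$. On it, (2.1) gives $|f_1-g|\le n^{C\eta-1}\mathsf g$. We write the relative entropy of $f$ with respect to $g$ as $\int(f\log(f/g)-f+g)$. On $\mathcal B$ the integrand is at most $(f-g)^2/g$. By (4.2), its expected integral there is $O(n^{C\eta-2})$.

By (4.2) and $\int f_1=1$, we have $\mathrm P((V_0,V)\notin\mathcal B)=O(n^{-3}\log^Cn)$. This proves the tail bound. Outside $\mathcal B$ use

$$\log(f/g)\le C\log n+|V_0|^2+|V|^2$$

and Hölder's inequality. The contribution is $O(n^{-2})$. The expected relative entropy is thus at most $Cn^{-3/2}$.

With $\mathsf g(x)$ in place of $\pi(x)$, the same computation gives the bound $C/n$. This proves the assertion on the entropy of $x^{(1)}$.

By the chain rule, the law of $x$ given $\mathcal F_0$, $V_0$ and $(\zeta_t)_{t\le0}$ has expected relative entropy at most $Cn^{-3/2}$ with respect to $\pi$. The vectors of all earlier blocks are measurable with respect to this conditioning. By convexity and stationarity, the relative entropy of $(x^{(1)},\dots,x^{(R)})$ with respect to $\pi^{\otimes R}$ is at most $CRn^{-3/2}$. Apply $x\mapsto(x_0,\Psi_n(x))$ in each block and use the chain rule once more. ∎
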